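# Lexicographic and Adaptive Representatives of Balanced Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary $m\times n$-matrices with one 1-entry per row and $k=m/n$ 1-entries per column, up to column permutations. For all $k\ge2$ and all sufficiently large $n$, the convex hull of the lexicographically sorted matrices has extension complexity $k^{\Theta(n)}$. In contrast, for every $\varepsilon\in(0,1]$ we choose one matrix per orbit such that the convex hull has an extended formulation of size $f(n,\varepsilon)\,m^{2+\varepsilon}$, where $f$ is a rapidly growing function. Hence, for a large fixed number of parts and growing part size, the lexicographic order is far from the best way to remove the symmetry.

## 1. Introduction

Integer programs that split $m$ items into $n$ interchangeable parts describe each solution up to $n!$ times. The standard remedy keeps only the lexicographically maximal description. Ideally, one would then work with the convex hull of the descriptions that remain.

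In balanced graph partitioning, for example, all parts have size $k=m/n$. The assignments form the set

$$\mathcal X_{n,k}:=\Big\{X\in\{0,1\}^{m\times n}:\ \sum_{j=1}^n X_{i,j}=1,\ i\in[m],\quad \sum_{i=1}^m X_{i,j}=k,\ j\in[n]\Big\}.$$

A *system of representatives* is a subset of $\mathcal X_{n,k}$ with exactly one matrix from each orbit under column permutations. The matrices with lexicographically decreasing columns form such a system. We call their convex hull the *balanced orbitope* $B_{n,k}$.

Any two of its three defining conditions are tractable. Without sorting, we obtain a transportation polytope. Without column sums, we obtain the partitioning orbitope of Kaibel and Pfetsch [12], for which Faenza and Kaibel [6] found a formulation of size $\mathcal O(mn)$. Without row sums, we obtain the column constrained orbitope of Hojny, Pfetsch, and Schmitt [11], over which one can optimize in polynomial time. The latter authors also impose all three conditions on a pair of adjacent columns, using a formulation of size $\mathcal O(m^2)$.

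We ask what it costs to treat all columns at once, and *whether this cost is caused by the symmetry or by the lexicographic order*. We are not aware of earlier work on either question. Other orders have been studied for general symmetry groups and for joint row and column symmetry, where the results include hardness for broad classes of choices, see Narodytska and Walsh [15] and Anders et al. [1].

In Section 2, we show that $B_{n,k}$ has extension complexity $k^{\Theta(n)}$ for $k\ge 2$ and large $n$. In Section 3, we construct other representatives whose convex hull has, for every fixed $n$, a formulation of size $\mathcal O(m^{2+\varepsilon})$. This is nearly the size obtained in [11] for two columns. Throughout, the size of a formulation is its number of inequalities, and the extension complexity $\operatorname{xc}(P)$ is the least size of an extended formulation of $P$.

## 2. Balanced Orbitopes

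A matrix in $\mathcal X_{n,k}$ is sorted if and only if the first 1-entries of its columns lie in rows $o_1<\dots<o_n$. In particular, $B_{n,k}$ satisfies

$$X_{i,j+1}\le\sum_{i'<i}X_{i',j},\qquad (i,j)\in[m]\times[n-1].\tag{1}$$

Prescribing $o_1,\dots,o_n$ defines a face of the transportation polytope. Disjunctive programming, see Balas [2], therefore gives

$$\operatorname{xc}(B_{n,k})\le\binom mn(mn+1)\le(ek)^n(kn^2+1).\tag{2}$$

To show that this enumeration is essentially optimal, we encode constraint satisfaction problems in faces of $B_{n,k}$. An *agreement system* has variables $t_1,\dots,t_r\in[q]$ and $p$ constraints. Each constraint $c$ has the form $\varphi_c(t_s)=\psi_c(t_{s'})$, where $s\ne s'$ and $\varphi_c,\psi_c\colon[q]\to[q]$. The *polytope* of the system is the convex hull of the tuples of unit vectors $(e_{t_1},\dots,e_{t_r})$ over all solutions $t$. Domains with fewer than $q$ elements are modeled by repeating values.

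**Lemma 1.** *Consider an agreement system in which each variable occurs in at most $D$ constraints. Its polytope is a projection of a face of $B_{n,k}$ if*

*(a) $k\ge2$ and $n\ge2(r+p)q^2$, or*

*(b) $k\ge(2D+5)q^2$ and $n\ge 7r+p$.*

*Proof.* We give each row a *list* of admissible columns, set its other entries to zero, and require equality in some of the inequalities (1). This defines a face. A *private row* of column $j$ has list $\{j\}$.

(a) Take the ground set $U=[r]\cup([p]\times[q])$. For $s\in[r]$ and $t\in[q]$, let $F_{s,t}$ consist of

- the element $s$,
- the element $(c,\varphi_c(t))$ for each constraint $c$ with $t_s$ on its left side,
- all elements $(c,a)$ with $a\ne\psi_c(t)$ for each constraint $c$ with $t_s$ on its right side.

The exact covers of $U$ by this indexed family correspond to the solutions of the system.

Introduce one column for each $x\in U$. After these, introduce for each set $F$ consecutive columns $(F,x)$, $x\in F$. This uses $r+pq+rq+pq^2\le n$ columns, and any surplus columns are placed first.

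The matrix starts with $k$ private rows for each surplus column and $k-1$ private rows for each $x\in U$, in column order. Next comes a block of rows for each $F$. It contains a *switch row* with list $\{x,(F,x)\}$ for each column $(F,x)$, followed by a private row for each of these columns, both in column order. All remaining rows admit all columns $(F,x)$. We require equality in (1) whenever $j$ and $j+1$ belong to the same $F$ and $i$ is the switch row of $j+1$.

At a vertex of this face, the switch rows of $F$ either all use the columns $(F,x)$ or all use the columns $x$. Call $F$ chosen in the second case. The sums of the columns $x$ force the chosen sets to be an exact cover.

Conversely, an exact cover determines all rows up to the end of the last block. The first 1-entries appear in column order, the columns $(F,x)$ have at most two 1-entries, and all other columns have exactly $k$. As $m=kn$, the remaining rows can fill the columns $(F,x)$ up to $k$. Whether $F$ is chosen is a single entry of $X$, which gives the projection.

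(b) Introduce variables $t_{r+1},\dots,t_{2r}\in[q]$ and the equations $t_s+t_{r+s}=q+1$, $s\in[r]$. Constraint $c$ then becomes

$$\big(qt_s+\varphi_c(t_s)\big)+qt_{r+s}+\big(qt_{s'}-\psi_c(t_{s'})\big)+qt_{r+s'}=2q(q+1).$$

After adding trivial equations $0=0$, we have a system

$$\sum_{s=1}^{2r}\alpha_{e,s}(t_s)=\beta_e,\qquad e\in[n-6r].\tag{3}$$

The functions $\alpha_{e,s}\colon[q]\to\{0,\dots,2q^2\}$ are non-decreasing, and $0\le\beta_e\le4q^2<k$. For each $s$, at most $D+1$ of the functions are nonzero. Put $\alpha_{e,s}(0):=0$.

Equation $e$ is represented by column $e$. The last $6r$ columns form consecutive triples $j_s-1,j_s,j_s+1$, where $s\in[2r]$. The matrix starts with $k-\beta_e$ private rows for each column $e$, in column order. For $s=1,\dots,2r$ we then append a block consisting of the following rows:

1. a private row of $j_s-1$;
2. for $t=1,\dots,q$ in turn, first $\alpha_{e,s}(t)-\alpha_{e,s}(t-1)$ *load rows* with list $\{e,j_s+1\}$ for each $e$, and then the $t$-th *switch row*, with list $\{j_s-1,j_s\}$;
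3. a private row of $j_s+1$.

A block has at most $2(D+1)q^2+q+2\le k$ rows, so at most $m$ rows have been used. The remaining rows admit the last $6r$ columns. We require equality in (1) for $j=j_s$ whenever $i$ is a load row or the last row of block $s$.

Consider a vertex of this face. By the equation for the last row, exactly one switch row of block $s$ uses column $j_s$, say the $t_s$-th. By the equations for the load rows, those below this switch row use column $j_s+1$, and those above it use their column $e$. Column $e$ thus has $k-\beta_e+\sum_s\alpha_{e,s}(t_s)$ 1-entries, so $t$ solves (3).

Conversely, a solution of (3) determines the blocks in this way. The first 1-entries appear in column order, and none of the last $6r$ columns has more than $k$ 1-entries. The remaining rows fill these columns up to $k$. The entries of column $j_s$ in the switch rows of block $s$, for $s\in[r]$, give the projection. □

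A first consequence is computational. A related NP-hardness result for assignments with precedence constraints is due to Bessiere et al. [3].

**Corollary 2.** *Linear optimization over $B_{n,k}$ is NP-hard for every fixed $k\ge2$. If $k$ is part of the input, it is W[1]-hard with parameter $n$.*

*Proof.* The existence of a clique of size $\kappa$ in a graph is an agreement system with $r+p=\mathcal O(\kappa^2)$. It has $\kappa$ variables ranging over the nodes. For each two of them, a further variable ranges over the ordered pairs of adjacent nodes and must agree with both.

The face in Lemma 1 is nonempty if and only if the sum of the slacks of its defining inequalities has minimum zero over $B_{n,k}$. Parts (a) and (b) give the two claims. □

For the lower bound, we use a result of Pelleriti and Pokutta [16, Example 1.2 and Corollary 3.6], with their shift parameter set to $1/10$. Call $U\subseteq\{0,1\}^N$ *$t$-wise uniform* if any $t$ coordinates of a uniformly random element of $U$ are jointly uniform. Let $d_H$ denote the Hamming distance.

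> There is a constant $c_0>0$ with the following property. Let $t\ge1$, and let $U,V\subseteq\{0,1\}^N$ be $2t$-wise uniform with $d_H(u,v)\ge N/10$ for all $u\in U$, $v\in V$. Then the matrix $\big(d_H(u,v)-N/10\big)_{u,v}$ has nonnegative rank and positive semidefinite rank at least $c_02^{c_0t}$.

We apply it to the dual of an expander code, see Sipser and Spielman [17], with $\Theta(\log k)$ bits on each edge.

**Theorem 3.** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge2$,*

$$k^{cn}\le\operatorname{xc}(B_{n,k})\le(ek)^n(kn^2+1).$$

*The lower bound also holds for the matrix order of semidefinite extended formulations.*

*Proof.* The upper bound is (2). By Friedman [8], there is a constant $D$ divisible by 4 such that, for every large $\nu$, some $D$-regular graph on $\nu$ nodes has second largest eigenvalue at most $D/50$. Take such a graph and place $b\ge1$ binary coordinates on each edge. There are $N=\nu Db/2$ coordinates in total.

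For each node $v$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C_v$ on the $Db$ incident coordinates with dimension at least $3Db/4$ and distance at least $Db/25$. Extend the words of $\mathcal C_v^\perp$ by zeros and put $\mathcal C:=\sum_v\mathcal C_v^\perp\subseteq\mathbb F_2^N$. Then $\dim\mathcal C\le N/2$.

Let $w\in\mathcal C^\perp$ be nonzero. Its restriction to the coordinates at $v$ lies in $\mathcal C_v$. Let $S$ be the set of nodes where this restriction is nonzero. Each node of $S$ sees at least $Db/25$ ones and hence has at least $D/25$ neighbors in $S$. With $A$ the adjacency matrix,

$$\frac{D|S|}{25}\le\mathbf 1_S^\top A\mathbf 1_S\le\frac{D|S|^2}{\nu}+\frac{D|S|}{50}.$$

Thus $|S|\ge\nu/50$, and $w$ has weight at least $|S|Db/50\ge N/1250$. It follows that $\mathcal C$ and its cosets are $2t$-wise uniform whenever $2t<N/1250$.

A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Hence some coset $U$ has distance at least $N/10$ from $\mathcal C$. For $u\in U$, the condition $d_H(u,x)\ge N/10$ is a linear inequality in $x\in\{0,1\}^N$, valid for $\operatorname{conv}(\mathcal C)$. By the quoted result and the factorization theorems [10, 18], linear and semidefinite extended formulations of $\operatorname{conv}(\mathcal C)$ have size $2^{\Omega(N)}$.

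Now consider the agreement system with a variable in $\mathcal C_v^\perp$ for each node $v$ and a variable $(a,a')\in\mathbb F_2^b\times\mathbb F_2^b$ for each edge. Two constraints per edge state that $a$ and $a'$ are the restrictions of its two node variables to that edge. We may take $q=2^{Db}$. We have $r+p=\mathcal O(\nu)$, and each variable occurs in at most $D$ constraints. Mapping the unit vector of $(a,a')$ to the binary vector $a\oplus a'$, on every edge, projects the polytope of this system onto $\operatorname{conv}(\mathcal C)$.

If $k\ge(2D+5)4^D$, choose the largest $b$ with $(2D+5)4^{Db}\le k$ and apply Lemma 1(b). Otherwise $k$ is bounded, and we choose $b=1$ and apply Lemma 1(a). In both cases we can take $\nu=\Theta(n)$, so $N=\Omega(n\log k)$. Passing to faces and projections does not increase the size of a formulation, which proves the claim. □

The unbounded growth of the exponent does not depend on [16]. Following Gajarský et al. [9], take $\kappa=\Theta(\sqrt n)$ variables with $b=\Theta(\log k)$ bits each, and one variable for each pair of them. The polytope of this system projects onto the correlation polytope on $\kappa b$ bits. Lemma 1(b) and the bound of Fiorini et al. [7] then give $\operatorname{xc}(B_{n,k})\ge k^{\Omega(\sqrt n)}$ for large $n$ and $k\ge n$.

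## 3. Adaptive Representatives

The lexicographic order marks the first 1-entry of each column and sorts the columns by their marks. In Lemma 1(b), these marks act as many independent variables. We now mark one 1-entry per column by a rule that coordinates the columns. For fixed $n$, it produces only $\mathcal O(m^{1+\varepsilon})$ different tuples of marks.

Fix $n\ge2$ and $\varepsilon\in(0,1]$. The following constants do not depend on $k$:

$$\delta:=\frac{1}{2(2n)^n},\quad s:=\Big\lceil\frac{8n^2\ln(1/\delta)}{\varepsilon}\Big\rceil,\quad R:=s^2,\quad \eta:=\frac1{2ns},\quad\gamma:=\frac1{8R},\quad g:=\frac{n}{\gamma\delta}.$$

Note that $g$ is an integer. Let $L:=\lceil\log_2m\rceil$, and identify the rows with the first $m$ binary words of length $L$. Write $L=h_1+\dots+h_R$ with $h_i\in\{\lfloor L/R\rfloor,\lceil L/R\rceil\}$, and order each set $Z_i:=\{0,1\}^{h_i}$ lexicographically. A row is then an element of $Z_1\times\dots\times Z_R$.

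For $X\in\mathcal X_{n,k}$ and a word $w$, define the *density* of column $j$ at $w$ by

$$\rho_j(w):=2^{|w|-L}\sum_{\text{rows }x\text{ with prefix }w}X_{x,j}\in[0,1].$$

It is the average of the densities at the extensions of $w$ of any fixed length at most $L$.

The marking rule maintains words $w_1,\dots,w_n$, which are initially empty. In round $i=1,\dots,R$, it computes

$$\theta_j:=\frac{\lceil g\,\rho_j(w_j)\rceil}{g},\qquad J:=\{j\in[n]:\rho_j(w_jz)>(1+\eta)\theta_j\text{ for some }z\in Z_i\}.$$

If $J\ne\emptyset$, the round is *separate*, and $z_j$ is the first $z\in Z_i$ with

$$\rho_j(w_jz)>(1+\eta)\theta_j\quad\text{if }j\in J,\qquad\quad\rho_j(w_jz)>\theta_j-\frac1g\quad\text{if }j\notin J.\tag{4}$$

If $J=\emptyset$, the round is *joint*, and $z_1=\dots=z_n$ is the first $z\in Z_i$ with

$$\sum_{j=1}^n\frac{\rho_j(w_jz)}{\theta_j}\ge n-\gamma.\tag{5}$$

The round ends by replacing each $w_j$ with $w_jz_j$.

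The analysis is a density increment argument of the kind familiar from regularity lemmas. In the product of the densities, a separate round gains a term of first order in $\eta$, whereas a joint round loses only a term of second order.

**Lemma 4.** *For every $X\in\mathcal X_{n,k}$, the words $z_j$ exist in every round, and at most $\varepsilon R/n$ rounds are separate. At the end, each $w_j$ is a row with $X_{w_j,j}=1$.*

*Proof.* Let $\Phi:=\prod_j\rho_j(w_j)$. Initially $\rho_j=k/2^L>1/(2n)$, so $\Phi>2\delta$. Suppose that $\Phi\ge\delta$ at the start of a round. Then $\theta_j\ge\rho_j(w_j)\ge\delta$, and hence

$$\rho_j(w_j)>\theta_j-\frac1g\ge\Big(1-\frac\gamma n\Big)\theta_j.$$

Averaging over $z\in Z_i$ shows that (5) and the second inequality in (4) have solutions. The first inequality in (4) has a solution by the definition of $J$.

After a separate round, the new value of $\Phi$ is at least $(1+\eta)(1-\gamma)\prod_j\theta_j$. Since $s\ge n$, we have $\gamma\le\eta/4$, so $\Phi$ grows by a factor of at least $1+\eta/2$.

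In a joint round, put $x_j:=\rho_j(w_jz_j)/\theta_j-1\in[-1,\eta]$. Let $a$ be the sum of the positive $x_j$, so that $a\le n\eta=1/(2s)$. By (5), the absolute values of the negative $x_j$ sum to at most $a+\gamma<1$. Thus $\Phi$ is multiplied by at least

$$\prod_j(1+x_j)\ge(1+a)(1-a-\gamma)\ge1-a^2-2\gamma\ge1-\frac1{2R}.$$

If $K$ of the rounds so far were separate, we obtain

$$1\ge\Phi\ge2\delta\Big(1-\frac1{2R}\Big)^R\Big(1+\frac\eta2\Big)^K\ge\delta\Big(1+\frac\eta2\Big)^K.$$

By induction, $\Phi\ge\delta$ holds throughout. Moreover, $K\le(4/\eta)\ln(1/\delta)=8ns\ln(1/\delta)\le\varepsilon R/n$. At the end, $w_j$ has length $L$ and $\rho_j(w_j)>0$, which means $X_{w_j,j}=1$. □

The final words $w_1(X),\dots,w_n(X)$ are distinct, because each row has only one 1-entry. The rule treats all columns alike, so permuting the columns permutes these words in the same way. Therefore

$$\mathcal R^\varepsilon_{n,k}:=\{X\in\mathcal X_{n,k}:w_1(X)<\dots<w_n(X)\}$$

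is a system of representatives.

We will split this set according to the run of the marking rule. Because of (5), the pieces need not be described by totally unimodular systems. They do have bounded *dual treedepth*. A linear system has dual treedepth at most $d$ if its constraints are the nodes of a rooted forest with at most $d$ levels, such that the constraints containing any given variable lie on one root–leaf path.

We use the following bound of Knop, Pilipczuk, and Wrochna [13]. Suppose that an integer matrix has dual treedepth at most $d$ and entries of absolute value at most $\Delta$. Then each integer vector $u$ in its kernel is a sum of integer kernel vectors that lie in the same orthant as $u$ and have $\ell_1$-norm at most $(2\Delta+1)^{2^d}$.

The next lemma rests on the principle that block structured integer programs behave convexly on suitable residue classes, see Cslovjecsek et al. [4], Eisenbrand and Rothvoss [5], and Ligthart [14]. We use it only as a tool and give a direct proof of the form we need.

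**Lemma 5.** *Consider a system of linear equations and inequalities with integer data in $N$ variables, each of which occurs in some constraint. Suppose that its dual treedepth is at most $d$ and its left-hand side coefficients are at most $\Delta$ in absolute value. Then the convex hull of its binary solutions has an extended formulation of size $F(d,\Delta)\,N$, for a computable function $F$.*

*Proof.* We may assume that the system is feasible and that every constraint contains a variable. Delete the inequalities that hold on the whole cube. Every other inequality $a^\top x\le\beta$ becomes an equation after adding $\|a\|_1$ binary slack variables. This preserves the forest and leaves $N'\le(1+d\Delta)N$ variables. Write the equations as $a_i^\top x=\beta_i$, numbered so that each comes after its descendants.

Let $V_i$ be the set of variables whose deepest equation is $i$ or a descendant of $i$. It contains the support of $a_i$. Its variables occur only in $i$ and in ancestors and descendants of $i$. Define $T:=\Delta(2\Delta+1)^{2^d}$, $\mu_0:=1$, and

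$$M_\ell:=T\cdot T!\cdot\mu_{\ell-1}^2,\qquad\mu_\ell:=M_1\cdots M_\ell,\qquad\ell\in[d].$$

Let $S_0$ be the set of binary vectors with $a_i^\top x\equiv\beta_i\pmod{M_\ell}$ for every level $\ell$ and every equation $i$ on that level, where roots have level 1. Let $S_i$ consist of the points of $S_0$ that satisfy the first $i$ equations exactly.

Order the variables so that every $V_i$ is an interval, and read them in this order. At any moment, at most one set $V_i$ per level has been started but not finished. It suffices to remember the partial residues of these equations, which takes at most $\mu_d$ states. Hence $S_0$ corresponds to the source–sink paths of a layered digraph with at most $2\mu_dN'$ arcs. Its unit flow polytope is an extended formulation of $\operatorname{conv}(S_0)$. The lemma follows once we show

$$\operatorname{conv}(S_i)=\operatorname{conv}(S_{i-1})\cap\{x:a_i^\top x=\beta_i\}.\tag{6}$$

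The inclusion from left to right is clear. Take a point of the right-hand side. Represent it as a convex combination of $S_{i-1}$ that minimizes the average of $|a_i^\top x-\beta_i|$, and suppose that this average is positive. Let $\ell$ be the level of $i$, and put $M:=M_\ell$ and $\mu:=\mu_{\ell-1}$. The combination uses points $x,x'$ with $a_i^\top x\le\beta_i-M$ and $a_i^\top x'\ge\beta_i+M$.

The restriction $u$ of $x'-x$ to $V_i$ lies in the kernel of the proper descendants of $i$, and $a_i^\top u\ge2M$. Decompose $u$ by the bound from [13]. As $u$ has entries in $\{0,\pm1\}$, the summands are restrictions of $u$ to disjoint sets of variables. Call $a_i^\top v$ the value of a summand $v$. The positive values lie in $[T]$ and add up to at least $2M$.

Classify the summands of positive value by their value and by their residues in the congruences of the ancestors of $i$. There are at most $T\mu$ classes. Within a class of value $t$, form as many disjoint bundles of $\mu T!/t$ summands as possible. Each bundle has total value $\mu T!$. Its cardinality is divisible by $\mu$, so all its ancestor residues vanish.

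The unbundled summands of positive value have total value less than $T\mu\cdot\mu T!=M$. We can thus select $T\mu$ bundles, and their sum $v$ satisfies $a_i^\top v=M$.

The points $x+v$ and $x'-v$ are binary. They lie in $S_{i-1}$, because $v$ preserves the equations of the descendants of $i$ and the congruences of $i$ and its ancestors, and affects no other equation. They have the same sum as $x$ and $x'$, and each is closer to $\beta_i$ by $M$ in equation $i$. Shifting equal weight from $x,x'$ to them contradicts minimality. This proves (6). □

**Theorem 6.** *There is a function $f$ such that, for all $n\ge2$, $k\ge1$, and $\varepsilon\in(0,1]$,*

$$\operatorname{xc}\big(\operatorname{conv}(\mathcal R^\varepsilon_{n,k})\big)\le f(n,\varepsilon)\,m^{2+\varepsilon}.$$

*For fixed $\varepsilon$, the representative of a given matrix can be computed in polynomial time, and linear optimization over $\mathcal R^\varepsilon_{n,k}$ is fixed-parameter tractable with parameter $n$.*

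*Proof.* The *record* of $X$ lists $\theta_1,\dots,\theta_n$, $J$, and $z_1,\dots,z_n$ for every round. It determines the final words. Thus $\mathcal R^\varepsilon_{n,k}$ is a union of *cells*, each consisting of all matrices in $\mathcal X_{n,k}$ with a given record.

We first count the records. There are at most $(2g)^{nR}$ choices for all $\theta_j$ and $J$, and $2^L$ choices for the words $z_1$ of all rounds. The words $z_2,\dots,z_n$ require further choices only in separate rounds. By Lemma 4, the number of records is at most

$$(2g)^{nR}\cdot2^L\cdot\big(2^{1+L/R}\big)^{\varepsilon R}\le(4g)^{nR}(2m)^{1+\varepsilon}.\tag{7}$$

Now fix a record. It determines the words $w_j$ at the start of every round, so the densities below are linear functions of $X$. By induction over the rounds, the cell consists of the binary matrices that satisfy the row and column sums and, for each round $i$, the following conditions:

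1. $\theta_j-1/g<\rho_j(w_j)\le\theta_j$ for all $j$;
2. $\rho_j(w_jz)\le(1+\eta)\theta_j$ for all $j\notin J$ and $z\in Z_i$;
3. for all $j$, the inequality in (4) or (5) that defines $z_j$ holds for $z=z_j$ and fails for all earlier $z$.

Since $g\theta_j\in[g]$, each condition can be scaled to have integer coefficients of absolute value at most $g^n$. Rounding the right-hand sides makes them integral and removes the strict inequalities.

We next bound the dual treedepth. For each pair $(i,z)$ with $z\in Z_i$, conditions 2 and 3 contribute at most $2n$ inequalities. These involve only the set $W(i,z)$ of rows that have one of the words $w_jz$ as a prefix. Call $(i,z)$ *selected* if $z\in\{z_1,\dots,z_n\}$ in round $i$.

For a row $(x_1,\dots,x_R)\in W(i,z)$, we have $x_i=z$, and $(i',x_{i'})$ is selected for all $i'<i$. If $(i,z)$ is not selected, it is therefore the first unselected pair of this row. Hence the sets $W(i,z)$ of the unselected pairs are pairwise disjoint, even across rounds.

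Arrange the column sums, the inequalities of condition 1, and the inequalities of all selected pairs on one path that starts at the root. To its end, attach one path for each unselected pair, consisting of the inequalities of that pair. Attach each row sum as a leaf to the end of the path of the unselected pair containing that row. If there is no such path, attach it to the end of the first path. This tree shows that the dual treedepth is at most

$$d:=(n+2nR+2n^2R)+2n+1.$$

By Lemma 5, the convex hull of each cell has a formulation of size $F(d,g^n)\,mn$. Neither $d$ nor $g$ depends on $k$. Disjunctive programming [2] and (7) give the claimed size.

For fixed $\varepsilon$, both $R$ and $\log g$ are polynomial in $n$, so the marking rule runs in polynomial time. To optimize, enumerate the candidate records counted in (7) whose final words are increasing. For each, build the flow formulation from Lemma 5 and solve the resulting linear program. □

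The proof uses the column sums only as constraints on the first path and to bound the initial densities. It therefore extends to the tolerances that are common in graph partitioning. If all column sums are restricted to a common interval with lower end at least $m/(2n)$, the same conclusions hold with $\delta:=\frac12(4n)^{-n}$.

## 4. Conclusions

For balanced partitions, the choice of representatives governs the complexity of complete symmetry handling. With the lexicographic order, the exponent of the part size in any extended formulation grows linearly with the number of parts, and optimization is W[1]-hard in that number. With adaptive representatives, the exponent is at most $2+\varepsilon$, and optimization is fixed-parameter tractable.

Our bound on $f$ is triply exponential in a polynomial of $n/\varepsilon$. Theorem 6 thus improves on (2) only if $k$ is very large compared with $n$, and we make no claim about its practical use. It remains open whether some system of representatives has a formulation of size polynomial in both $n$ and $k$, even for $k=2$.
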